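# A Convex-Potential Proof of Ordering-Flexible Platoon Merging in Stage 2 of the C2TE Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Hu, Zhou, Wei, Cheng and Lv on the coordinated constrained task execution (C2TE) algorithm. The theorem says that single-integrator vehicles which run the merging stage (Stage 2) from longitudinally separated positions form a collision-free, ordering-flexible platoon. First, we show that each optimal input, relative to the target velocity, is a negative multiple of a partial derivative of one potential, whichever constraints are active. Then, we observe that this potential is strictly convex once the vehicles are numbered in their initial order. A single Lyapunov argument finishes the proof, without multipliers or case distinctions. The initial longitudinal distances need only exceed the safe distance, and any extended class $\mathcal K$ function on $\mathbb R$ is allowed. Since the feedback can be discontinuous, the result is proved for all Krasovskii solutions.

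## 1 Introduction

In multi-vehicle platoon (MVP) merging, vehicles on several lanes must join one lane and cruise together. The merging is *ordering-flexible* if no place in the platoon is assigned beforehand. The C2TE algorithm [1] treats this problem in two stages. Stage 1 opens longitudinal gaps. In Stage 2, each vehicle solves a quadratic program with relaxed control barrier function (CBF) constraints. The main result, [1, Theorem 5.2], states that Stage 2 produces the platoon once the gaps are open. The earlier analyses closest to ours are of two kinds, multiplier-based and potential-based.

Among the multiplier-based analyses, Notomista and Egerstedt [2, Proposition 5] solved the Karush–Kuhn–Tucker conditions for one relaxed constraint and obtained a rescaled gradient flow. Later, several constraints were treated in [3, Proposition 3], through a matrix inverse that describes the solution when all of them are tight. The proof in [1], which is the only proof of the theorem that we know of, follows this route. It uses three Lyapunov functions, the Woodbury identity, two cases for lateral convergence, four for collision avoidance, four for cruising, and three for spacing. Two of its Lyapunov functions depend on the set of active constraints, which varies with time.

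Among the potential-based analyses, Hu et al. [4] obtained a platoon from a controller with explicit attraction and repulsion terms. They bounded the final gaps by a force balance [4, Lemma 3]. That argument reappears in [1, Appendix D], and we use a condensed form of it. We also borrow from the theory of interacting particles the idea that convex pair energies on a line are convex on ordered configurations [5, 6]. However, these arguments do not apply directly to C2TE, whose input is only defined implicitly.

We connect the two approaches by noting that the Stage 2 program splits into programs with a scalar input. The paper makes two contributions.

1. We prove that a scalar-input program with any number of relaxed constraints yields a rescaled gradient, with bounds on the gain that do not involve the active set.
2. We deduce all four conclusions of [1, Theorem 5.2] from one strictly convex potential. The model is the same single-integrator model, and the gaps at the start of Stage 2 need only exceed the safe distance. The proof also gives existence of solutions and identifies the limiting formation.

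Sections 2–4 recall the model, the objectives and the algorithm. Section 5 proves the theorem, with two short arguments placed in the Appendix. Section 6 gives two examples, and Section 7 concludes.

We write $[s]_+:=\max\{s,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\partial_l$ for the $l$-th partial derivative. The derivative of $|s|$ is written $\operatorname{sgn}s$, where $\operatorname{sgn}0$ may be any fixed number in $[-1,1]$.

## 2 Preliminaries

### 2.1 Multi-Vehicle Systems

As in [1, Theorem 5.2], the vehicles $\mathcal V=\{1,\dots,N\}$ and a virtual target obey
$$\dot x_i=u_{i,x},\quad \dot y_i=u_{i,y},\qquad \dot x_d=v_d,\quad \dot y_d=0, \tag{1}$$
where $x$ is longitudinal, $y$ is lateral, and $v_d$ is constant. We put
$$\tilde x_i:=x_i-x_d,\qquad \tilde y_i:=y_i-y_d,\qquad z:=(\tilde x,\tilde y)\in\mathbb R^{2N}.$$
The constants $0<r<\rho<R$ are the safe, switching and sensing distances. We fix a weight $c>0$ and an extended class $\mathcal K$ function $\gamma:\mathbb R\to\mathbb R$, that is, a continuous, strictly increasing function with $\gamma(0)=0$. The proof in [1] takes $\gamma(s)=s$.

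### 2.2 Closed-Loop Solutions

The C2TE feedback can jump (Example 6.2), so a notion of solution must be fixed. Let $f$ be a locally bounded vector field on an open set $\Omega$. A *(Krasovskii) solution* of $\dot z=f(z)$ is a locally absolutely continuous curve in $\Omega$ such that, for almost every $t$,
$$\dot z(t)\in\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{f(\xi):\xi\in\Omega,\ \|\xi-z(t)\|<\varepsilon\}, \tag{2}$$
where $\overline{\operatorname{co}}$ is the closed convex hull. Every classical, Carathéodory or Filippov solution is a solution in this sense.

The right side of (2) is upper semicontinuous in $z$, with nonempty compact convex values. Hence the standard existence and continuation theorems [7, §7] apply: *a maximal solution starts at each point of $\Omega$, and a maximal solution that stays in a compact subset of $\Omega$ is defined on $[0,\infty)$.* This is the only cited result used in our proof.

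## 3 Problem Formulation

Time is counted from the start of Stage 2, which is the time $T_1$ in [1].

**Definition 3.1** (Ordering-flexible MVP merging [1, Definition 3.2]). The merging is achieved if the following hold.

1. **(Lateral convergence)** $y_i(t)\to y_d$ for every $i$.
2. **(Ordering-flexible platoon)** With $s[1],\dots,s[N]$ listing the vehicles from head to tail, $\lim_{t\to\infty}|x_{s[k]}(t)-x_{s[k+1]}(t)|$ exists and lies in $(r,\rho)$ for $1\le k<N$.
3. **(Platoon cruising)** $\dot x_i(t)\to v_d$ for every $i$.
4. **(Collision avoidance)** $|x_i(t)-x_j(t)|\ge r$ for all $i\ne j$ and $t\ge0$.

The limit in Objective 3) is taken over all times at which the derivative exists.

**Assumption 1.** $|x_i(0)-x_j(0)|>r$ for all $i\neq j$.

This is weaker than Assumption 5 of [1], the hypothesis of Theorem 5.2 there, which asks for distances of at least $\rho$. Whether Stage 1 delivers such distances is the subject of a separate statement, [1, Theorem 5.1], which we neither use nor reprove.

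## 4 C2TE Optimization

Let $\mathcal N_i:=\{j\ne i:|x_i-x_j|\le R\}$, and define
$$\phi_{ij}:=\frac1{|x_i-x_j|-r}-\frac1{\rho-r},\qquad a_{ij}:=\frac{\partial\phi_{ij}}{\partial x_i}=\frac{\operatorname{sgn}(x_j-x_i)}{(|x_i-x_j|-r)^2}.$$
In Stage 2, vehicle $i$ chooses its inputs and slack variables by solving [1, (30)], namely,
$$
\begin{aligned}
\min\ \ &(u_{i,x}-v_d)^2+u_{i,y}^2+c\Big(\delta_{i,\mathrm c}^2+\delta_{i,\mathrm m}^2+\sum_{j\in\mathcal N_i}\delta_{ij}^2\Big)\\
\text{s.t. }\ &\operatorname{sgn}(\tilde y_i)\,u_{i,y}+\gamma(|\tilde y_i|)\le\delta_{i,\mathrm c},\\
&\operatorname{sgn}(\tilde x_i)\,(u_{i,x}-v_d)+\gamma(|\tilde x_i|)\le\delta_{i,\mathrm m},\\
&a_{ij}\,(u_{i,x}-v_d)+\gamma(\phi_{ij})\le\delta_{ij},\qquad j\in\mathcal N_i.
\end{aligned}\tag{3}
$$
The constraints encode lateral convergence, target attraction and collision avoidance, respectively.

Since (3) treats all vehicles alike, we number them by their initial positions, from head to tail. Assumption 1 then says that $z(0)$ lies in the open convex set
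$$\Omega:=\{z:\ \tilde x_k-\tilde x_{k+1}>r\ \text{ for }1\le k<N\}.$$

## 5 Feasibility and Convergence Analysis

### 5.1 Feasibility and Optimal Inputs

Problem (3) splits into a program in $u_{i,y}$ and a program in $u_{i,x}-v_d$. Both have the following form.

**Lemma 5.1.** *For any real numbers $a_1,b_1,\dots,a_n,b_n$, the program*
$$\min_{w\in\mathbb R,\ \delta\in\mathbb R^n}\ w^2+c\sum_k\delta_k^2\qquad\text{s.t.}\quad a_kw+b_k\le\delta_k,\quad 1\le k\le n,$$
*has a unique solution, which is unchanged if $\delta\ge0$ is also imposed. It satisfies*
$$w^*=-\kappa\sum_ka_k[b_k]_+\qquad\text{for some }\ \kappa\in\Big[\frac{c}{1+c\sum_ka_k^2},\ c\Big].$$

*Proof.* For fixed $w$, the best slacks are $\delta_k=[a_kw+b_k]_+$. The resulting cost has derivative $2h(w)$, where
$$h(w):=w+c\sum_ka_k[a_kw+b_k]_+ .$$
Whatever the sign of $a_k$, the function $w\mapsto a_k[a_kw+b_k]_+$ is nondecreasing and $a_k^2$-Lipschitz. So all difference quotients of $h$ lie in $[1,\,1+c\sum_ka_k^2]$. Hence $h$ has exactly one zero $w^*$, which is the minimizer, and $h(0)=-qw^*$ for some $q$ in this interval. Take $\kappa=c/q$. ∎

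### 5.2 Ordering-Flexible MVP Merging Convergence

The sums in Lemma 5.1 are the partial derivatives of a single function. Put $\Gamma(s):=\int_0^s[\gamma(\tau)]_+\,d\tau$, and define on $\Omega$
$$V(z):=\sum_i\big(\Gamma(|\tilde x_i|)+\Gamma(|\tilde y_i|)\big)+\sum_{i<j}\Gamma(\phi_{ij}). \tag{4}$$
The derivative of $\Gamma(|s|)$ is $g(s):=\operatorname{sgn}(s)\gamma(|s|)$, which is continuous and strictly increasing, with $g(0)=0$. Thus $V$ is $C^1$, and
$$\frac{\partial V}{\partial\tilde y_i}=g(\tilde y_i),\qquad \frac{\partial V}{\partial\tilde x_i}=g(\tilde x_i)+\sum_{j\ne i}a_{ij}[\gamma(\phi_{ij})]_+ . \tag{5}$$
The $j$-th term of the sum vanishes when $|x_i-x_j|\ge\rho$, and in particular when $j\notin\mathcal N_i$. By Lemma 5.1, the closed loop (1), (3) is therefore $\dot z=f(z)$, where
$$f_l(z)=-\kappa_l\,\partial_lV(z),\qquad \mu(z)\le\kappa_l\le c,\qquad 1\le l\le 2N, \tag{6}$$
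and
$$\mu(z):=\frac{c}{1+c+c\sum_{i<j}a_{ij}^2}$$
is positive and continuous on $\Omega$. It remains to show that the minimizer of $V$ is a platoon and that solutions converge to it.

**Lemma 5.2.** *The sublevel sets of $V$ are compact subsets of $\Omega$. The function $V$ has exactly one critical point $z^*=(\tilde x^*,\tilde y^*)$, which is its minimizer. Moreover, $\tilde y^*=0$ and $r<\tilde x_k^*-\tilde x_{k+1}^*<\rho$ for $1\le k<N$.*

*Proof.* See Appendix A. ∎

**Lemma 5.3.** *A maximal solution of $\dot z=f(z)$ starts at each point of $\Omega$. Every such solution is defined on $[0,\infty)$, stays in a compact subset of $\Omega$, and satisfies $z(t)\to z^*$ and $\dot z(t)\to0$.*

*Proof.* See Appendix B. ∎

**Theorem 5.1.** *Let $c>0$ and $0<r<\rho<R$, and let $\gamma$ be an extended class $\mathcal K$ function on $\mathbb R$. Under Assumption 1, the closed loop (1), (3) has a solution in the sense of (2). Every maximal solution is defined on $[0,\infty)$ and achieves Objectives 1)–4) of Definition 3.1. The vehicles keep their initial order, and their limiting positions relative to the target, listed from head to tail, depend only on $N,r,\rho,\gamma$.*

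*Proof.* We apply Lemmas 5.2 and 5.3. Objectives 1) and 2) follow from $z(t)\to z^*$, and Objective 3) from $\dot z(t)\to0$. Objective 4) and the preservation of order follow from $z(t)\in\Omega$. Finally, $V$, and hence $z^*$, depends only on $N,r,\rho,\gamma$. ∎

**Remark 5.1.** For $\gamma(s)=s$, the potential is
$$V=\tfrac12\|z\|^2+\tfrac12\sum_{i<j}[\phi_{ij}]_+^2 .$$
It is a relative of the last Lyapunov candidate in [1, Appendix B]. That candidate sums over the active constraints of each vehicle, whereas $V$ counts each pair with $\phi_{ij}>0$ once. This choice makes $V$ a convex $C^1$ function of the state.

## 6 Examples

The following examples are not part of the proof. They show why we avoid active sets and why we use (2). In both, $N=2$, $\gamma(s)=s$, $c=r=1$, $\rho=3$ and $R=4$.

**Example 6.1** (A violated task can have an inactive constraint). Let $\tilde x=(6,4)$, so that $\phi_{21}=\frac12>0$ and $a_{21}=1$. For vehicle 2,
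$$h(w)=w+[w+4]_++[w+\tfrac12]_+ ,$$
so $w^*=-2$. The collision constraint holds strictly with zero slack, and its multiplier is zero. Thus a zero multiplier does not imply $\phi_{ij}\le0$ when there are several constraints, although this implication is used in [1, Appendix B]. Lemma 5.1 holds here with $\kappa=4/9$.

**Example 6.2** (The feedback can jump). Let $\tilde x_1=6$. If $\tilde x_2<2$, vehicle 1 has no neighbor and $w^*=-3$. At $\tilde x_2=2$ it acquires a neighbor with $\phi_{12}=-\frac16$ and $a_{12}=-\frac19$. Then $h(-3)=-\frac1{54}$, so $w^*\ne-3$.

## 7 Conclusion

We have shown that, for single-integrator vehicles whose longitudinal gaps exceed $r$, Stage 2 of C2TE is a coordinatewise rescaled gradient flow of a strictly convex potential. Collision avoidance follows from the compactness of its sublevel sets, and the other three objectives follow from convergence to its minimizer. The argument relies on the program splitting into scalar inputs, so programs with coupled inputs would need a further idea.

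## 8 Appendix

### 8.1 Appendix A

*Proof of Lemma 5.2.* All terms of (4) are nonnegative, and $\Gamma(s)\to\infty$ as $s\to\infty$. An upper bound on $V$ therefore bounds $\|z\|$ and every $\phi_{ij}$ from above. The latter bounds keep all gaps at least $r+\varepsilon$ for some $\varepsilon>0$. So the sublevel sets are compact subsets of $\Omega$, and $V$ attains its minimum.

For $i<j$, the function $\phi_{ij}=(\tilde x_i-\tilde x_j-r)^{-1}-(\rho-r)^{-1}$ is convex on $\Omega$. Since $\Gamma$ is convex and nondecreasing, $\Gamma(\phi_{ij})$ is convex too. The first sum in (4) is strictly convex because $g$ is strictly increasing. Hence $V$ is strictly convex, and its minimizer $z^*$ is its only critical point. By (5), $\tilde y^*=0$.

The gaps at $z^*$ exceed $r$ because $z^*\in\Omega$. Suppose that $\tilde x_k^*-\tilde x_{k+1}^*\ge\rho$ for some $k$. Then the sum in (5) for $i=k$ only has contributions from $j<k$, for which $a_{kj}>0$. The sum for $i=k+1$ only has contributions from $j>k+1$, for which $a_{k+1,j}<0$. So $\nabla V(z^*)=0$ gives
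$$g(\tilde x_k^*)\le0\le g(\tilde x_{k+1}^*).$$
This is impossible, since $\tilde x_k^*>\tilde x_{k+1}^*$ and $g$ is strictly increasing. ∎

### 8.2 Appendix B

*Proof of Lemma 5.3.* By (6), $f_l(z)$ lies between the continuous functions $-\mu(z)\partial_lV(z)$ and $-c\,\partial_lV(z)$. Thus $f$ is locally bounded, and maximal solutions exist by Section 2.2. Continuous upper and lower bounds on a coordinate pass to the right side of (2), so $\dot z_l$ lies between the same two functions. Along every solution, for almost every $t$, we obtain
$$\frac{d}{dt}V(z)\le-\mu(z)\|\nabla V(z)\|^2,\qquad \|\dot z\|\le c\,\|\nabla V(z)\|. \tag{7}$$

Since $V(z(t))$ is locally absolutely continuous, it is nonincreasing. So a maximal solution stays in the compact set $S:=\{V\le V(z(0))\}\subset\Omega$ and is defined on $[0,\infty)$.

As $\min_S\mu>0$ and $V\ge0$, (7) gives $\int_0^\infty\|\nabla V(z(t))\|^2dt<\infty$. Hence $\nabla V(z(t_n))\to0$ along some sequence $t_n\to\infty$. Since $S$ is compact and $z^*$ is the only critical point, $z(t_n)\to z^*$. By monotonicity, $V(z(t))\to V(z^*)$. Every limit point of $z(t)$ therefore minimizes $V$, so $z(t)\to z^*$.

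Finally, the second inequality in (7) has a continuous right side. By integration, it holds at every time at which $\dot z$ exists. Since $\nabla V(z(t))\to0$, we get $\dot z(t)\to0$. ∎

## References

[1] B.-B. Hu, Y. Zhou, H. Wei, S. Cheng, and C. Lv, "C2TE: Coordinated constrained task execution design for ordering-flexible multi-vehicle platoon merging," arXiv:2506.13202, 2025.

[2] G. Notomista and M. Egerstedt, "Constraint-driven coordinated control of multi-robot systems," arXiv:1811.02465, 2018.

[3] G. Notomista, S. Mayya, S. Hutchinson, and M. Egerstedt, "An optimal task allocation strategy for heterogeneous multi-robot systems," arXiv:1903.08641, 2019.

[4] B.-B. Hu, H.-T. Zhang, W. Yao, J. Ding, and M. Cao, "Spontaneous-ordering platoon control for multi-robot path navigation using guiding vector fields," *IEEE Transactions on Robotics*, 2023; arXiv:2311.00976.

[5] R. J. McCann, "A convexity principle for interacting gases," *Advances in Mathematics*, vol. 128, pp. 153–179, 1997.

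[6] J. A. Carrillo, M. Chipot, and Y. Huang, "On global minimizers of repulsive-attractive power-law interaction energies," arXiv:1403.7420, 2014.

[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
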